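# Line Search Filter Methods for Nonlinear Programming: Local Convergence without Second Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search filter method of Wächter and Biegler is known to avoid the Maratos effect at second order sufficient solutions, under a Dennis–Moré condition and for switching exponents $s_f>2s_\theta$. We show that full steps, possibly with a suitable second order correction, are eventually taken whenever the iterates converge to a local minimizer satisfying Robinson's constraint qualification. Apart from the usual provisions on the restoration phase, this requires $s_f>s_\theta$, bounded Hessian approximations that give uniform descent, and a one-sided bound on the curvature along the step. The thresholds in the first and last conditions are sharp. Convergence is Q-superlinear if the multiplier is unique and a projected Dennis–Moré condition holds. For regular equality constraints, quadratic growth, regularized exact Hessians, and restoration steps of the order of the infeasibility, we also prove Q-quadratic convergence to possibly non-isolated minimizers, from a neighborhood that does not depend on the filter.

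**Keywords:** nonlinear programming – filter method – line search – local convergence – Maratos effect – second order correction – non-isolated solutions

## 1 Introduction

Filter methods, introduced by Fletcher and Leyffer [6], globalize algorithms for nonlinear programming (NLP) by recording pairs of infeasibility and objective values and rejecting trial points that these pairs dominate. The line search version of Wächter and Biegler [18] underlies the solver IPOPT [20]. Without further safeguards it can reject good full steps arbitrarily close to a solution, which is known as the Maratos effect [10].

Wächter and Biegler [19, Theorem 1] prove that a second order correction removes this defect. They assume convergence to a second order sufficient solution with linearly independent constraint gradients, an unprojected Dennis–Moré condition, and $s_f>2s_\theta$ in the switching condition. For bound constraints they also assume strict complementarity. In this paper we strengthen their theorem in three ways.

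- Theorem 1 gives eventual acceptance of full steps when the iterates converge to *any* local minimizer satisfying Robinson's constraint qualification. It needs no second order sufficiency, growth condition, strict complementarity, or uniqueness of multipliers. The other hypotheses of [19] are kept or weakened. In particular, $s_f>s_\theta$ suffices, and the Dennis–Moré condition is replaced by a one-sided curvature bound. With a unique multiplier, the projected Dennis–Moré condition gives a Q-superlinear rate.
- Theorem 2 removes the assumption that the iterates converge, for regular equality constraints under quadratic growth, with regularized exact Hessians and short restoration steps. The rate is Q-quadratic, and the minimizers need not be isolated.
- Propositions 1 and 2 show that neither $s_f>s_\theta$ nor the constant in the curvature bound can be relaxed.

Fast local convergence has been established for several other filter methods. Chin [5] and Karas, Gonzaga, and Ribeiro [8] use correction steps. Ulbrich [17] avoids corrections by placing the Lagrangian in the filter, while Shen, Leyffer, and Fletcher [14] and Gould, Loh, and Robinson [7] use nonmonotone strategies. The stabilized filter method of Shen, Zhang, and Liu [15] needs no constraint qualification, and in that respect goes further than we do. A recent remedy based on a merit function is given in [1]. To our knowledge, all of these analyses rely on a second order sufficient condition and on steps that are asymptotically of Newton type.

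Our main tool is a Lagrangian, maximized over the multiplier set, plus a *small* nonsmooth penalty term. Bonnans [3] used a Lagrangian with a small nonsmooth penalty as a merit function that admits unit steps. Here the function appears only in the proof. From [19] we take the idea of waiting until the iterates first enter a level set of an exact penalty function. The projected Dennis–Moré condition is due to Boggs, Tolle, and Wang [2]. The step estimates in Section 5 adapt arguments for unconstrained regularized Newton methods [9, 16]; see [12] for quadratic growth at non-isolated minimizers.

Sections 2 and 3 describe the method and the correction steps. Section 4 proves the main theorem, Section 5 treats attraction to non-isolated solutions, and Section 6 gives the examples.

*Notation.* The norm $\|\cdot\|$ is Euclidean. The symbols $O(t_k)$ and $o(t_k)$ stand for terms whose norm, divided by $t_k$, is bounded or tends to zero, respectively. A subscript $k$ or $*$ on a function denotes its value at $x_k$ or $x_*$.

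## 2 A Line Search Filter Method

We consider the problem
$$\min_{x\in X}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, are twice continuously differentiable and $X$ is closed and convex. The problems in [19] have $X=\mathbb R^n$ or $X=\{x\ge0\}$. Let $g:=\nabla f$, $A:=\nabla c\in\mathbb R^{n\times m}$, and $\mathcal L(x,\lambda):=f(x)+\lambda^Tc(x)$. The infeasibility $\theta(x)$ is the length of $c(x)$ in an arbitrary fixed norm. A feasible point $x$ is a KKT point with multiplier $\lambda$ if
$$(g(x)+A(x)\lambda)^T(y-x)\ge0\quad\text{for all }y\in X. \tag{2}$$

At an iterate $x_k\in X$ we choose a symmetric matrix $H_k$. The search direction $d_k$ and the multiplier $\lambda_k^+$ satisfy the first order conditions of the usual SQP subproblem,
$$c_k+A_k^Td_k=0,\qquad x_k+d_k\in X, \tag{3a}$$
$$v_k^T(y-x_k-d_k)\ge0\ \text{ for all }y\in X,\qquad v_k:=g_k+H_kd_k+A_k\lambda_k^+. \tag{3b}$$
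For $X=\mathbb R^n$ we have $v_k=0$, and (3) is the Newton system of [19].

Let $\Delta_k:=-(g_k+A_k\lambda_k^+)^Td_k$ be the decrease of the linearized Lagrangian. By (3a), and by (3b) with $y=x_k$,
$$\Delta_k=-(g_k+A_k\lambda)^Td_k+(\lambda_k^+-\lambda)^Tc_k\quad\text{for every }\lambda\in\mathbb R^m, \tag{4}$$
$$\Delta_k=d_k^TH_kd_k-v_k^Td_k\ge d_k^TH_kd_k. \tag{5}$$

The acceptance rules are those of [18, 19]. A trial point $y$ makes sufficient progress if
$$\theta(y)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad f(y)\le f_k-\gamma_f\theta_k. \tag{6}$$
The switching condition for a step size $\alpha$ is
$$g_k^Td_k<0\quad\text{and}\quad\alpha[-g_k^Td_k]^{s_f}>\delta\,\theta_k^{s_\theta}, \tag{7}$$
and the Armijo condition is
$$f(y)\le f_k+\eta_f\,\alpha\,g_k^Td_k. \tag{8}$$
The filter $\mathcal F_k$ is a set of forbidden $(\theta,f)$-pairs. We call $y$ *acceptable for $\alpha$* if $(\theta(y),f(y))\notin\mathcal F_k$ and, in addition, (8) holds when (7) is true and (6) holds when (7) is false.

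To *augment* the filter means to set $\mathcal F_{k+1}:=\mathcal F_k\cup\mathcal G(x_k)$, where
$$\mathcal G(z):=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta(z),\ f\ge f(z)-\gamma_f\theta(z)\}. \tag{9}$$
Backtracking is abandoned below the step size
$$\alpha_k^{\min}:=\gamma_\alpha\min\Big\{\gamma_\theta,\ \frac{\gamma_f\theta_k}{-g_k^Td_k},\ \frac{\delta\theta_k^{s_\theta}}{[-g_k^Td_k]^{s_f}}\Big\}, \tag{10}$$
where the last two entries are omitted if $g_k^Td_k\ge0$. Thus $\alpha_k^{\min}<1$, and every $\alpha$ satisfying (7) exceeds $\alpha_k^{\min}$.

## 3 Second Order Correction Steps

When $x_k+d_k$ is rejected, the method tries $\bar x_{k+1}:=x_k+d_k+d_k^{\rm soc}$. With $b_k:=c(x_k+d_k)$, we allow two choices of the correction.

**(SOC-1)** For any $X$, let $d_k^{\rm soc}$ solve the strictly convex problem
$$\min_s\ \|d_k\|\,v_k^Ts+\tfrac12\|s\|^2\quad\text{subject to}\quad b_k+A_k^Ts=0,\quad x_k+d_k+s\in X. \tag{11}$$
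For $X=\mathbb R^n$ this is the familiar least-squares correction. In general, the linear term discourages moving off constraints that carry a nonzero multiplier.

**(SOC-2)** For $X=\mathbb R^n$, let $d_k^{\rm soc}$ be any correction of the class studied in [19]:
$$\begin{bmatrix}H_k^{\rm soc}&A_k^{\rm soc}\\(A_k^{\rm soc})^T&0\end{bmatrix}\begin{pmatrix}d_k^{\rm soc}\\ \lambda_k^{\rm soc}\end{pmatrix}=-\begin{pmatrix}g_k^{\rm soc}\\ b_k+c_k^{\rm soc}\end{pmatrix}, \tag{12}$$
where the matrices have uniformly bounded inverses for large $k$, and
$$g_k^{\rm soc}=o(\|d_k\|),\qquad A_k^{\rm soc}-A_k=O(\|d_k\|),\qquad c_k^{\rm soc}=o(\|d_k\|^2). \tag{13}$$

The following is the algorithm of [19] in condensed form, stated for (1).

**Algorithm I**

*Given:* $x_0\in X$; $\theta_{\max}\in(\theta(x_0),\infty]$; $\gamma_\theta,\gamma_f\in(0,1)$; $\delta>0$; $\gamma_\alpha\in(0,1]$; $s_\theta>1$; $s_f\ge1$; $\eta_f\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$.

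1. *Initialize.* Set $\mathcal F_0:=\{(\theta,f):\theta\ge\theta_{\max}\}$ and $k:=0$.
2. *Check convergence.* Stop if $x_k$ is a KKT point.
3. *Compute search direction.* Solve (3). If this fails, go to Step 6.
4. *Backtracking line search.* Set $\alpha:=1$.
   - 4.1. If $\alpha<\alpha_k^{\min}$, go to Step 6.
   - 4.2. If $x_k+\alpha d_k$ is acceptable for $\alpha$, take it as $x_{k+1}$ and go to Step 5.
   - 4.3. If $\alpha=1$, and $\bar x_{k+1}$ exists and is acceptable for $1$, take it as $x_{k+1}$ and go to Step 5.
   - 4.4. Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and return to Step 4.1.
5. *Update filter.* Set $\alpha_k:=\alpha$. If (7) holds, keep the filter (an *$f$-type iteration*); otherwise augment it. Increase $k$ and go to Step 2.
6. *Restoration phase.* Find $x_{k+1}\in X$ that satisfies (6) and has $(\theta_{k+1},f_{k+1})\notin\mathcal F_k$. Augment the filter, increase $k$, and go to Step 2.

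We speak of a *full step* if $x_{k+1}$ is accepted in Step 4 with $\alpha_k=1$, so that it equals $x_k+d_k$ or $\bar x_{k+1}$. In the analysis, $\bar x_{k+1}$ is considered whether or not the algorithm computes it. Because of Step 2, we always have $d_k\ne0$.

## 4 Local Convergence Analysis

The main theorem rests on the following hypotheses.

**Assumptions L.** *Let $s_f>s_\theta$. Algorithm I generates an infinite sequence converging to a local minimizer $x_*$ of (1), and the following holds.*

(L1) *Robinson's constraint qualification is satisfied: $0\in\operatorname{int}A_*^T(X-x_*)$.*

(L2) *The matrices $H_k$ are bounded, and there are $\mu,M>0$ such that $\Delta_k\ge\mu\|d_k\|^2-M\theta_k^2$ for large $k$.*

(L3) *The corrections are computed by (SOC-1) or (SOC-2).*

(L4) *Step 3 fails only finitely often, and the filter is never augmented at a feasible iterate.*

Condition (L1) implies that $A_*$ has full column rank. It means exactly this for $X=\mathbb R^n$, and for bound constraints it is the Mangasarian–Fromovitz condition. We use two standard consequences ([13] and [4, Theorems 2.87 and 3.9]). The set $\Lambda$ of multipliers at $x_*$ is nonempty, convex, and compact. Moreover, the feasible set $\Omega$ of (1) satisfies
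$$\operatorname{dist}(x,\Omega)=O(\theta(x))\quad\text{for }x\in X\text{ near }x_*. \tag{14}$$

Condition (L2) holds if the $H_k$ are bounded and uniformly positive definite on the null space of $A_k^T$. Indeed, the component of $d_k$ in the range of $A_k$ is $O(\theta_k)$, so the claim follows from (5) and Young's inequality.

The second part of (L4) holds if Step 3 returns a direction with $g_k^Td_k<0$ at every feasible iterate, as it does under the assumptions of [19]. In that case $\alpha_k^{\min}=0$ and every step size satisfies (7). By (L4),
$$\Theta_k:=\inf\{\theta:(\theta,f)\in\mathcal F_k\}>0\quad\text{for all }k.$$

To describe the accuracy of $H_k$, define
$$W(\lambda):=\nabla^2_{xx}\mathcal L(x_*,\lambda),\qquad Q(d):=\max_{\lambda\in\Lambda}d^TW(\lambda)d,\qquad\omega_k:=\|d_k\|^2+\theta_k,$$
and let the columns of $Z_k$ be an orthonormal basis of the null space of $A_k^T$. Acceptance of full steps will follow from the *curvature bound*
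$$Q(d_k)\le\beta\Delta_k+o(\omega_k)\quad\text{for some constant }\beta<2(1-\eta_f). \tag{15}$$

This bound does not ask $H_k$ to approximate the Hessian. It holds, together with (L2), for $H_k=hI$ and any sufficiently large $h$. For $X=\mathbb R^n$ and $\Lambda=\{\lambda_*\}$, the above splitting of $d_k$ shows that it holds if $\beta Z_k^TH_kZ_k-Z_k^TW(\lambda_*)Z_k$ is positive semidefinite.

For a superlinear rate we use
$$Z_k^T(W(\lambda_k^+)-H_k)d_k=o(\|d_k\|), \tag{16a}$$
$$Q(d_k)-d_k^TW(\lambda_k^+)d_k=o(\|d_k\|^2). \tag{16b}$$
By Lemma 2 below, (16b) is automatic when the multiplier is unique. The hypotheses of [19, Theorem 1] therefore imply Assumptions L and (16).

We begin with three preliminary lemmas. Let $\sigma(b):=\max_{\lambda\in\Lambda}\lambda^Tb$. This function is positively homogeneous and Lipschitz continuous.

**Lemma 1** *Let $x_*$ be a local minimizer satisfying (L1).*

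(a) *There are $r,C>0$ such that, for $x$ and $z\in X$ near $x_*$ and $\|b\|\le r$, some $u$ satisfies $z+u\in X$, $A(x)^Tu=-b$, and $\|u\|\le C\|b\|$.*

(b) *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for $(x,z,b)$ sufficiently near $(x_*,x_*,0)$ with $z\in X$, some $u$ satisfies $z+u\in X$, $A(x)^Tu=-b$, $\|u\|\le C_\varepsilon\|b\|$, and $g_*^Tu\le\sigma(b)+\varepsilon\|b\|$.*

**Proof.** We may assume $b\ne0$.

(a) By (L1) there are $t>0$ and $y_i^\pm\in X$ with $A_*^T(y_i^\pm-x_*)=\pm te_i$, where $e_1,\dots,e_m$ are the coordinate vectors. Put $r:=t/(2\sqrt m)$. For $x,z$ near $x_*$, the convex hull of the vectors $A(x)^T(y_i^\pm-z)$ has support function at least $r$ on the unit sphere. It therefore contains the ball of radius $r$ about the origin. Choose $y$ in the convex hull of the $y_i^\pm$ with $A(x)^T(y-z)=-rb/\|b\|$, and set $u:=(\|b\|/r)(y-z)$.

(b) Let $D:=\{(y-x_*)/t:y\in X,\ t>0\}$ and
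$$p(b):=\inf\{g_*^Tw:\ w\in D,\ A_*^Tw=-b\}.$$
The function $p$ is sublinear, and $p<\infty$ by (L1). By (2), the linear function $b\mapsto\lambda^Tb$ lies below $p$ exactly when $\lambda\in\Lambda$. Hence $p$ is finite and equals the maximum of its linear minorants, that is, $p=\sigma$.

Fix $\varepsilon'>0$ and a finite $\varepsilon'$-net $\{b^i\}$ of the unit sphere. Choose $w^i=(y^i-x_*)/t_i\in D$ with $A_*^Tw^i=-b^i$ and $g_*^Tw^i\le\sigma(b^i)+\varepsilon'$. Given $b$, select $b^i$ within $\varepsilon'$ of $b/\|b\|$, and put $u':=(\|b\|/t_i)(y^i-z)$. For $(x,z,b)$ sufficiently near $(x_*,x_*,0)$, the point $z+u'$ lies in $X$ near $x_*$, and
$$\|A(x)^Tu'+b\|\le2\varepsilon'\|b\|,\qquad g_*^Tu'\le\sigma(b)+C'\varepsilon'\|b\|,$$
with $C'$ independent of $\varepsilon'$. Part (a), applied at $z+u'$, removes the residual by a step $u''$ with $\|u''\|\le2C\varepsilon'\|b\|$. For small enough $\varepsilon'$, the vector $u:=u'+u''$ has all the stated properties. □

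**Lemma 2** *Suppose Assumptions L hold. Then $d_k\to0$ and $\operatorname{dist}(\lambda_k^+,\Lambda)\to0$. In particular,*
$$(\lambda_k^+)^Tc_k\le\sigma(c_k)+o(\theta_k). \tag{17}$$

**Proof.** For large $k$ with $\lambda_k^+\ne0$, apply Lemma 1(a) with $x=z=x_k$ and $b=r\lambda_k^+/\|\lambda_k^+\|$. Inserting $y=x_k+u$ in (3b) gives
$$(r-\|c_k\|)\|\lambda_k^+\|\le(g_k+H_kd_k)^T(u-d_k).$$
Thus $\lambda_k^+=O((1+\|d_k\|)^2)$.

Fix $\lambda\in\Lambda$. By (2) with $y=x_k+d_k$,
$$-(g_*+A_*\lambda)^Td_k\le(g_*+A_*\lambda)^T(x_k-x_*)=o(1).$$
Now (4) and (L2) yield $\mu\|d_k\|^2\le o(1)(1+\|d_k\|)^2$, so $d_k\to0$. Hence $\{\lambda_k^+\}$ is bounded, and passing to the limit in (3b) shows that its limit points lie in $\Lambda$. □

**Lemma 3** *Suppose Assumptions L hold. Then the correction exists for large $k$, and*
$$d_k^{\rm soc}=o(\|d_k\|), \tag{18a}$$
$$b_k+A_k^Td_k^{\rm soc}=o(\|d_k\|^2),\qquad\theta(\bar x_{k+1})=o(\|d_k\|^2), \tag{18b}$$
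$$g_k^Td_k^{\rm soc}\le\sigma(b_k)+o(\|d_k\|^2). \tag{18c}$$

**Proof.** By (3a), $b_k=O(\|d_k\|^2)$. If $s_k=o(\|d_k\|)$ and $b_k+A_k^Ts_k=o(\|d_k\|^2)$, then Taylor's theorem and the definition of $v_k$ give
$$c(x_k+d_k+s_k)=o(\|d_k\|^2),\qquad v_k^Ts_k=g_k^Ts_k-(\lambda_k^+)^Tb_k+o(\|d_k\|^2). \tag{19}$$

Consider (SOC-1) and fix $\varepsilon>0$. For large $k$, Lemma 1(b) provides a feasible point $u_k=O(\|d_k\|^2)$ of (11) with $g_*^Tu_k\le\sigma(b_k)+\varepsilon\|b_k\|$. So (11) has a solution. Since $v_k^Td_k^{\rm soc}\ge0$ by (3b), comparing objective values gives
$$\|d_k^{\rm soc}\|^2=O(\|d_k\|^3),\qquad v_k^Td_k^{\rm soc}\le v_k^Tu_k+O(\|d_k\|^3).$$
The first estimate and (19) prove (18a) and (18b). Applying (19) to both sides of the second yields
$$g_k^Td_k^{\rm soc}\le\sigma(b_k)+\varepsilon\|b_k\|+o(\|d_k\|^2).$$
As $\varepsilon$ was arbitrary, (18c) follows.

For (SOC-2) we argue as in [19, Lemma 1]. The right hand side of (12) is $o(\|d_k\|)$, which gives (18a). Its second block row, (13), and (19) give (18b). Finally, $v_k=0$, so (18c) follows from (19) and Lemma 2. □

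The next lemma constructs a function that decreases along *both* kinds of full step. Let
$$\psi(x):=f(x)+\sigma(c(x))=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda).$$

**Lemma 4** *Suppose Assumptions L and (15) hold, and let $y_k\in\{x_k+d_k,\bar x_{k+1}\}$. Then*
$$\psi(y_k)\le\psi(x_k)-(1-\beta/2)\Delta_k+o(\omega_k). \tag{20}$$
*Furthermore, there are $\epsilon,\kappa>0$ such that $V:=\psi+\epsilon\theta$ satisfies*
$$V(y_k)\le V(x_k)-\kappa\omega_k\quad\text{for large }k. \tag{21}$$

**Proof.** Expand $\mathcal L(x_k+d_k,\lambda)$ uniformly in $\lambda\in\Lambda$, use (3a), and maximize over $\lambda$. This gives
$$\psi(x_k+d_k)=f_k+g_k^Td_k+\tfrac12Q(d_k)+o(\|d_k\|^2).$$
By (4) and (17), $g_k^Td_k\le-\Delta_k+\sigma(c_k)+o(\theta_k)$. Together with (15) this proves (20) for $x_k+d_k$. It then also holds for $\bar x_{k+1}$, because Lemma 3 implies
$$\psi(\bar x_{k+1})=f(x_k+d_k)+g_k^Td_k^{\rm soc}+o(\|d_k\|^2)\le\psi(x_k+d_k)+o(\|d_k\|^2).$$

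Choose $C_1>0$ with $\theta(y_k)\le C_1\|d_k\|^2$ for both choices of $y_k$, and put $\epsilon:=(1-\beta/2)\mu/(2C_1)>0$. From (20), (L2), and $\theta_k^2=o(\omega_k)$ we obtain
$$V(y_k)-V(x_k)\le-\epsilon C_1\|d_k\|^2-\epsilon\theta_k+o(\omega_k),$$
which implies (21). □

We now show that the corrected point passes the Armijo test whenever that test applies. This is the only place where $s_f>s_\theta$ is used.

**Lemma 5** *Suppose Assumptions L and (15) hold. For all large $k$ at which (7) holds with $\alpha=1$, the point $\bar x_{k+1}$ satisfies (8) with $\alpha=1$.*

**Proof.** Consider only such $k$, and put $\pi_k:=-g_k^Td_k>0$. Since $\pi_k\to0$, condition (7) gives
$$\theta_k<\delta^{-1/s_\theta}\pi_k^{s_f/s_\theta}=o(\pi_k).$$
Thus $\Delta_k=(1+o(1))\pi_k$ by (4), and $\omega_k=O(\pi_k)$ by (L2). Using (18b) and (20),
$$f(\bar x_{k+1})-f_k\le\sigma(c_k)-(1-\beta/2)\Delta_k+o(\omega_k)=-(1-\beta/2+o(1))\pi_k.$$
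The claim follows from $1-\beta/2>\eta_f$. □

It remains to deal with the filter. The corrected point gains $\kappa\omega_k$ in $V$, while its infeasibility is only $o(\omega_k)$. A filter entry that blocks it must therefore be almost feasible on this scale, and must have a penalty value below $V(x_k)$. Once $V$ is monotone, no such entry can be created. The argument makes no reference to the distance from $x_*$, and this is why no growth condition is needed.

Let $\phi_\rho:=f+\rho\theta$. By (14) and local minimality, $f(x)\ge f_*-O(\theta(x))$ for $x\in X$ near $x_*$. We can therefore fix $\rho$ so large that
$$|V-f|\le\rho\theta\ \text{ everywhere},\qquad\phi_\rho(x)\ge f_*+\theta(x)\ \text{ for }x\in X\text{ near }x_*. \tag{22}$$
In particular, $V\le\phi_\rho$.

**Lemma 6** *Suppose Assumptions L and (15) hold. For all large $k$ and every $z$ with $\phi_\rho(z)\ge V(x_k)$, we have $(\theta(\bar x_{k+1}),f(\bar x_{k+1}))\notin\mathcal G(z)$.*

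**Proof.** If the pair lies in $\mathcal G(z)$, then (9) and (22) give
$$\phi_\rho(z)\le f(\bar x_{k+1})+(\rho+\gamma_f)\theta(z)\le V(\bar x_{k+1})+\Big(\rho+\frac{\rho+\gamma_f}{1-\gamma_\theta}\Big)\theta(\bar x_{k+1}).$$
The right hand side does not depend on $z$. By (21), (18b), and $\omega_k>0$, it is smaller than $V(x_k)$ for large $k$. □

We can now prove the main result.

**Theorem 1** *Suppose Assumptions L hold.*

(a) *If the curvature bound (15) holds, then Algorithm I takes full steps for all sufficiently large $k$.*

(b) *If (16) holds, then (15) holds with $\beta=1$, and $x_k$ converges to $x_*$ Q-superlinearly.*

**Proof.** (a) Let $\mathcal A$ be the set of iterations in which the filter is augmented. Choose $K_1$ such that, for $k\ge K_1$, Step 3 succeeds, the conclusions of Lemmas 4–6 apply, and (22) applies to $x_k$. By (18b) there is $K_2\ge K_1$ with $\theta(\bar x_{k+1})<\Theta_{K_1}$ for all $k\ge K_2$. Set
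$$a:=\min\{\phi_\rho(x_j):\ j\in\mathcal A,\ K_1\le j<K_2\},$$
with $a:=\infty$ if the set is empty. By (L4) and (22), $a>f_*$. Since $\phi_\rho(x_k)\to f_*$, there is a first index $K_3\ge K_2$ with $\phi_\rho(x_{K_3})\le a$.

We show by induction that, for $k\ge K_3$,
$$V(x_k)\le\phi_\rho(x_j)\quad\text{for all }j\in\mathcal A\text{ with }K_1\le j<k, \tag{23}$$
and that iteration $k$ takes a full step. For $k=K_3$, (23) follows from $V(x_{K_3})\le\phi_\rho(x_{K_3})\le a$ and from $\phi_\rho(x_j)>a$ for $K_2\le j<K_3$.

Suppose (23) holds for some $k\ge K_3$. The filter $\mathcal F_k$ is the union of $\mathcal F_{K_1}$ and the sets $\mathcal G(x_j)$ with $j$ as in (23). The pair belonging to $\bar x_{k+1}$ avoids $\mathcal F_{K_1}$ by the choice of $K_2$, and it avoids the other sets by Lemma 6. Lemma 6 with $z=x_k$ shows that $\bar x_{k+1}$ satisfies (6), and Lemma 5 supplies (8) if (7) holds. Hence $\bar x_{k+1}$ is acceptable for $1$.

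Since $\alpha_k^{\min}<1$, a full step is taken in Step 4.2 or Step 4.3. In either case (21) gives $V(x_{k+1})\le V(x_k)\le\phi_\rho(x_k)$. So (23) holds for $k+1$.

(b) By (16a) and the full rank of $A_*$, there are $\xi_k=O(\|d_k\|)$ with
$$(W(\lambda_k^+)-H_k)d_k=A_k\xi_k+o(\|d_k\|). \tag{24}$$
Using (16b), (3a), and (5), we get
$$Q(d_k)=d_k^TH_kd_k-\xi_k^Tc_k+o(\|d_k\|^2)\le\Delta_k+o(\omega_k).$$
Since $\eta_f<\frac12$, this is (15) with $\beta=1$. By part (a), for large $k$ we have $x_{k+1}=x_k+d_k+\hat d_k$ with $\hat d_k\in\{0,d_k^{\rm soc}\}$. In particular, $\theta_{k+1}=O(\|d_k\|^2)$.

Taylor's theorem, (18a), and (24) yield
$$g_{k+1}+A_{k+1}(\lambda_k^+-\xi_k)=v_k+o(\|d_k\|).$$
Also, (3b) with $y=x_{k+1}+d_{k+1}$ gives $-v_k^Td_{k+1}\le v_k^T\hat d_k$. We apply (4) at iteration $k+1$ with $\lambda=\lambda_k^+-\xi_k$ and use (17) to obtain
$$\Delta_{k+1}\le\big[v_k^T\hat d_k+\sigma(c_{k+1})-(\lambda_k^+)^Tc_{k+1}\big]+o(\|d_k\|)\|d_{k+1}\|+o(\|d_k\|^2).$$

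Put $\Gamma_k:=\sigma(b_k)-(\lambda_k^+)^Tb_k$. If $\hat d_k=0$, the bracket equals $\Gamma_k$. If $\hat d_k=d_k^{\rm soc}$, it is at most $\Gamma_k+o(\|d_k\|^2)$ by (18) and (19). A second order expansion of $b_k$ and (16b) show that
$$\Gamma_k=\tfrac12\big(Q(d_k)-d_k^TW(\lambda_k^+)d_k\big)+o(\|d_k\|^2)=o(\|d_k\|^2).$$
Now (L2) gives $\mu\|d_{k+1}\|^2\le o(\|d_k\|)\|d_{k+1}\|+o(\|d_k\|^2)$, so $d_{k+1}=o(\|d_k\|)$. Consequently
$$x_*-x_k=\sum_{j\ge k}(d_j+\hat d_j)=d_k+o(\|d_k\|),$$
and $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$. □

**Remark 1** *The theorem remains true for any correction with $\bar x_{k+1}\in X$ that satisfies (18), since nothing else about $d_k^{\rm soc}$ was used.*

## 5 Fast Local Convergence to Non-Isolated Solutions

Like the theorem in [19], Theorem 1 presupposes convergence. This is a real issue, because old filter entries can obstruct the approach to a solution. As explained in [19, Section 4], attraction to a second order sufficient solution can be enforced by a special restoration phase based on Newton steps for the KKT conditions. We show that an ordinary feasibility restoration suffices, even when the solution is not isolated.

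In this section $X=\mathbb R^n$. Where $A(x)$ has full rank, let $\lambda(x)$ minimize $\|g(x)+A(x)\lambda\|$, and put
$$R(x):=\|g(x)+A(x)\lambda(x)\|+\theta(x).$$

**Assumptions Q.** *Let $s_f>s_\theta$, let $x_*$ be feasible, and let $S:=\{x\in\Omega:f(x)=f_*\}$.*

(Q1) *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$, and $A_*$ has full column rank.*

(Q2) *For some $\kappa_0>0$ we have $f(x)\ge f_*+\kappa_0\operatorname{dist}(x,S)^2$ for all feasible $x$ near $x_*$.*

(Q3) *For $x_k$ near $x_*$, the correction is (SOC-1), and Step 3 solves (3) with*
$$H_k:=B_k+(R_k+\max\{0,-\nu_k\})I,$$
*where $B_k:=\nabla^2_{xx}\mathcal L(x_k,\lambda(x_k))$ and $\nu_k$ is the smallest eigenvalue of $Z_k^TB_kZ_k$.*

(Q4) *For some $C_R$, a restoration phase started at $x_k$ near $x_*$ returns a point with $\theta_{k+1}\le(1-\gamma_\theta)\theta_k$ and $\|x_{k+1}-x_k\|\le C_R\theta_k$.*

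Condition (Q4) is familiar from inexact restoration methods [11]. By (14), it is met by projection onto the feasible set. Condition (Q2) is weaker than second order sufficiency. It holds, for example, when a Rayleigh quotient is minimized on the unit sphere and the smallest eigenvalue is multiple.

**Lemma 7** *Suppose Assumptions Q hold. For $x$ near $x_*$ we have $\operatorname{dist}(x,S)=O(R(x))$. Uniformly for non-KKT points $x_k$ near $x_*$ and $\alpha\in(0,1]$,*
$$d_k=O(R_k),\qquad d_k^{\rm soc}=O(R_k^2),\qquad H_k-B_k=O(R_k),\qquad\lambda_k^+-\lambda(x_k)=O(R_k),$$
$$R(x_k+\alpha d_k)\le(1-\alpha)R_k+O(\alpha R_k^2),\qquad R(\bar x_{k+1})=O(R_k^2).$$
*Moreover, $\Delta_k\ge\mu'R_k^2-M\theta_k^2$ for some constants $\mu',M>0$.*

**Proof.** We drop the index $k$. Let $\hat x$ be a point of $S$ nearest to $x$, and put $e:=x-\hat x$, $\hat\lambda:=\lambda(\hat x)$, and $\hat W:=\nabla^2_{xx}\mathcal L(\hat x,\hat\lambda)$. Since $\hat x$ is near $x_*$, it is a local minimizer. So $R(\hat x)=0$, and $\hat W$ is positive semidefinite on the null space of $A(\hat x)^T$. The functions $\lambda(\cdot)$ and $R$ are Lipschitz continuous near $x_*$. Hence $R$, $\theta$, and $\lambda(x)-\hat\lambda$ are $O(\|e\|)$, and
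$$\nabla_x\mathcal L(x,\hat\lambda)=\hat We+O(\|e\|^2),\qquad A^Te=c+O(\|e\|^2). \tag{25}$$

Let $y$ be a feasible point nearest to $x$. Then $\|y-x\|\le\|e\|$, and $\|y-x\|=O(\theta)$ by (14). We expand $f(y)-f_*=\mathcal L(y,\hat\lambda)-\mathcal L(\hat x,\hat\lambda)$ about $\hat x$, and apply (Q2) with $\operatorname{dist}(y,S)\ge\|e\|-\|y-x\|$. This gives
$$e^T\hat We\ge2\kappa_0\|e\|^2-O(\theta\|e\|+\|e\|^3). \tag{26}$$
On the other hand, (25) yields
$$e^T\hat We=e^T\nabla_x\mathcal L(x,\lambda(x))+O(\theta\|e\|+\|e\|^3)=O(R\|e\|+\|e\|^3).$$
Hence $\|e\|=O(R)$, so $\|e\|$ and $R$ are of the same order.

We have $B=\hat W+O(R)$, and each unit vector in the null space of $A^T$ is within $O(R)$ of the null space of $A(\hat x)^T$. Thus $\nu\ge-O(R)$ and $H-B=O(R)$. By construction, the eigenvalues of $Z^THZ$ are at least $R>0$.

Put $w:=d+e$. From (3) and (25),
$$A^Tw=O(R^2),\qquad Z^THw=Z^T\big(He-\nabla_x\mathcal L(x,\hat\lambda)\big)=O(R^2). \tag{27}$$
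So $w=ZZ^Tw+O(R^2)$ and $(Z^THZ)Z^Tw=O(R^2)$. It follows that $w=O(R)$ and $d=O(R)$. The least-squares correction is then $O(R^2)$.

Split $w$ and $e$ into their components in the null space of $A^T$ and the range of $A$. By (25) and (27), $w^THw=O(R^3)$ and $e^THw=O(\theta R+R^3)$. Therefore
$$\Delta=(w-e)^TH(w-e)=e^T\hat We+O(\theta R+R^3).$$
The lower bound on $\Delta$ follows from (26) and Young's inequality.

Finally, (3b) reads $Hd+A(\lambda^+-\lambda(x))=-\nabla_x\mathcal L(x,\lambda(x))$. Hence $\lambda^+-\lambda(x)=O(R)$, and Taylor's theorem gives
$$\nabla_x\mathcal L\big(x+\alpha d,\ \lambda(x)+\alpha(\lambda^+-\lambda(x))\big)=(1-\alpha)\nabla_x\mathcal L(x,\lambda(x))+O(\alpha R^2),$$
$$c(x+\alpha d)=(1-\alpha)c+O(\alpha^2R^2). \tag{28}$$
The minimizing property of $\lambda(\cdot)$ yields the bound on $R(x+\alpha d)$. The bound at the corrected point follows from the Lipschitz continuity of $R$. □

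**Theorem 2** *Suppose Assumptions Q hold. There is a neighborhood $U$ of $x_*$, independent of the filter, with the following property. Suppose some iterate $x_K$ lies in $U$, and the filter has not previously been augmented at a feasible point. Then Algorithm I either stops at a point of $S$, or eventually takes full steps and converges Q-quadratically to a point of $S$.*

**Proof.** Let $N$ be a small closed ball about $x_*$. At a feasible non-KKT point of $N$, Lemma 7 gives $g_k^Td_k=-\Delta_k<0$. Every step size then satisfies (7), and small ones are acceptable since $\Theta_k>0$. At an infeasible point, $\alpha_k^{\min}>0$. So while the iterates stay in $N$, each line search ends and the filter is not augmented at a feasible point.

*Convergence.* Let $L_R$ be a Lipschitz constant of $R$ near $x_*$, and put $P:=R+\varrho\theta$ with $\varrho:=(L_RC_R+1)/\gamma_\theta$. Let $x_k\in N$. If $x_{k+1}$ is accepted in Step 4 and $N$ is small enough, Lemma 7 and (28) give
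$$P_{k+1}\le(1-\alpha_k/2)P_k,\qquad\|x_{k+1}-x_k\|=O(\alpha_kP_k). \tag{29}$$
If $x_{k+1}$ comes from the restoration phase, (Q4) gives $P_{k+1}\le P_k-\theta_k$. In both cases,
$$\|x_{k+1}-x_k\|\le C_2(P_k-P_{k+1}) \tag{30}$$
for a constant $C_2$. Choose $U$ so that $\|x-x_*\|+C_2P(x)$ is less than the radius of $N$ for all $x\in U$. By (30), all iterates after $x_K$ stay in $N$. If the algorithm stops, it does so in $S$ by Lemma 7. Otherwise the iterates converge to some $x_\infty\in N$.

*The limit lies in $S$.* We adapt the backtracking argument of [18]. Suppose $R(x_\infty)>0$. By (29), the accepted step sizes $\alpha_k$ then have a finite sum. We obtain a contradiction by showing that all late iterations are $f$-type, with $\alpha_k$ bounded away from zero.

If $\theta(x_\infty)>0$, then $x_{k+1}$ violates (6) for large $k$. So these iterations are $f$-type, and (7) bounds $\alpha_k$ away from zero.

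Now let $\theta(x_\infty)=0$. By Lemma 7 and (4), $-g_k^Td_k$ is bounded away from zero for large $k$. Hence there are $\bar\alpha\in(0,1]$ and $C_3>0$ such that, for large $k$ and $\alpha\le\bar\alpha$, the point $x_k+\alpha d_k$ satisfies (8) and
$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+C_3\alpha^2. \tag{31}$$
Note also that no pair in $\mathcal F_k$ is strictly smaller than $(\theta_k,f_k)$ in both components. Indeed, filters are closed under increasing either component, $x_k$ was not blocked by $\mathcal F_{k-1}$, and $x_k$ satisfied (6) in iteration $k-1$ if $\mathcal G(x_{k-1})$ was added.

For large $k$ with $\theta_k>0$, put $a_k:=\theta_k/(2C_3)$. Because $s_\theta>1$, every $\alpha\ge\tau_1a_k$ satisfies (7) and thus exceeds $\alpha_k^{\min}$. Every $\alpha\in[\tau_1a_k,a_k]$ satisfies (8) and strictly decreases both $\theta$ and $f$, so it gives an acceptable point. Backtracking cannot skip this interval, and so the iteration is $f$-type. The same is true if $\theta_k=0$.

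The filter is therefore eventually constant, with $\Theta_k=\Theta>0$. Put $\hat\alpha:=\min\{\bar\alpha,(\Theta/(2C_3))^{1/2}\}$. For large $k$, every $\alpha\in[\tau_1\hat\alpha,\hat\alpha]$ satisfies (7) and, by (31), gives an acceptable point. Hence $\alpha_k\ge\tau_1\hat\alpha$, which is the desired contradiction. Thus $R(x_\infty)=0$ and $x_\infty\in S$.

*The rate.* The point $x_\infty$ is a local minimizer with a unique multiplier. By Lemma 7, Assumptions L hold at $x_\infty$. Since $H_k\to\nabla^2_{xx}\mathcal L(x_\infty,\lambda(x_\infty))$, so does (16). Theorem 1 shows that full steps are eventually taken, and then $R_{k+1}=O(R_k^2)$ by Lemma 7. Finally, (30) gives $\|x_k-x_\infty\|\le C_2P_k=O(R_k)$, while $R_k\le L_R\|x_k-x_\infty\|$. The convergence is therefore Q-quadratic. □

## 6 Sharpness of the Conditions

In both examples $X=\mathbb R^2$, $x=(t,y)$, and $\theta=|c|$. The correction is (SOC-1), and the trial step sizes are $1,\tau,\tau^2,\dots$ for an arbitrary fixed $\tau\in(0,1)$.

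### 6.1 The Switching Exponents

**Proposition 1** *Let $s_f\le s_\theta$, and let the other constants of Algorithm I be arbitrary. There is a problem with quadratic $f$ and $c$ and a regular, second order sufficient solution $x_*$ with the following property. From certain starting points arbitrarily near $x_*$, Algorithm I with exact Hessians takes $\alpha_k=\tau$ for all $k$ and converges only linearly.*

**Proof.** The ratio $(\frac12-u)/(1-u)$ decreases from $\frac12$ to $0$ on $[0,\frac12]$. So we can choose $u\in(0,\frac12)$ with
$$\frac{\eta_f}{2-\tau}\le\frac{\frac12-u}{1-u}<\eta_f. \tag{32}$$
Choose $\lambda_*>0$ so large that $\tau(1-u)^{s_f}>\delta(u/\lambda_*)^{s_\theta}$, and put $a:=u(1-\tau)/(\tau\lambda_*)$. Consider
$$c(x)=y-at^2,\qquad f(x)=\tfrac12t^2-\lambda_*c(x).$$
The solution is $x_*=0$, with multiplier $\lambda_*$ and $W(\lambda_*)=\operatorname{diag}(1,0)$. It is regular and second order sufficient. With $H_k=W(\lambda_*)$, system (3) returns $\lambda_k^+=\lambda_*$, so this is the exact Hessian at the current multiplier estimate. The first component of $d_k$ is $-t_k$, and
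$$c(x_k+\alpha d_k)=(1-\alpha)c_k-a\alpha^2t_k^2.$$

Suppose $x_k$ lies on the parabola $\lambda_*c(x)=ut^2$, with $t_k\in(0,1]$ small. Then
$$f_k=(\tfrac12-u)t_k^2,\qquad g_k^Td_k=-(1-u)t_k^2,\qquad\theta_k=ut_k^2/\lambda_*.$$
Since $s_f\le s_\theta$, the choice of $\lambda_*$ makes (7) true for $\alpha=1$ and $\alpha=\tau$.

By (32), the right hand side of (8) for $\alpha=1$ is a fixed negative multiple of $t_k^2$. However, $f(x_k+d_k)=\lambda_*at_k^2>0$. The correction is $O(t_k^2)$ and leaves an infeasibility $O(t_k^3)$, so $f(\bar x_{k+1})=O(t_k^3)$. Both full steps are therefore rejected.

By the choice of $a$, the point $x_k+\tau d_k$ lies on the same parabola, with first component $(1-\tau)t_k$. It decreases $f$ by $(\frac12-u)\tau(2-\tau)t_k^2$, which satisfies (8) by (32). It also decreases $\theta$, so it is not blocked by $\mathcal F_0$. By induction, every iteration is $f$-type with $\alpha_k=\tau$, and $t_k=(1-\tau)^kt_0$. □

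### 6.2 The Curvature Bound

**Proposition 2** *Let $s_f>s_\theta$ and $\beta\ge2(1-\eta_f)$. There is a run of Algorithm I that satisfies Assumptions L and $Q(d_k)=\beta\Delta_k$ for all $k$, but never takes a full step.*

**Proof.** Take $f(x)=\frac12t^2+t^4$, $c(x)=y$, $H_k=\beta^{-1}I$, and $x_0=(t_0,0)$. All iterates are feasible and all corrections vanish. Algorithm I reduces to the gradient method with Armijo backtracking for a strongly convex function of $t$, so $x_k\to0$. Each possible step is a nonconstant polynomial map of $t$. Hence the sequence is infinite for all but countably many $t_0$.

We have $Q(d_k)=\|d_k\|^2=\beta\Delta_k=-\beta g_k^Td_k$. Since $t^4$ is strictly convex,
$$f(x_k+d_k)-f_k>g_k^Td_k+\tfrac12\|d_k\|^2=(1-\beta/2)g_k^Td_k\ge\eta_fg_k^Td_k.$$
So (8) fails for $\alpha=1$ in every iteration. □

## 7 Conclusions

With second order corrections, the line search filter method does not need second order sufficiency or asymptotically exact Hessians to accept full steps. Under Assumptions L, a one-sided curvature bound suffices, and the thresholds $s_f>s_\theta$ and $\beta<2(1-\eta_f)$ cannot be improved. For regular equality constraints under Assumptions Q, convergence itself follows, at a quadratic rate, even if the minimizers are not isolated. We have not extended this last result to inequality constraints.
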